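# Near-Optimal Feature Selection for Factored MDPs without the Superset Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent often observes many more features than its task requires. We study factored Markov decision processes with $n$ features of $d$ values each, in which an unknown set of necessary features has in-degree $J$ and the other features have arbitrary dynamics. We give an algorithm, Feature Selection by Auditing (FS-Audit), whose average reward is $\epsilon$-optimal at all times after $\tilde O\big(Hk|A|\binom nJ d^{J+2}/\epsilon^2\big)$ steps. Here $k$ counts the necessary features and reward factors, and $H$ is the span of the optimal bias. The algorithm is told none of $J$, $k$ and $H$. This removes both the Superset Assumption and the Diameter Assumption from the theorem of Guo and Brunskill (2017), and lowers its exponents in $n$, $d$, $|A|$, $1/\epsilon$ and the horizon. A lower bound shows that the guarantee is optimal up to logarithms and a factor $kd^2$.

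## 1 Introduction

When nobody knows which measurements matter for a control task, the safe choice is to record all of them. This is affordable only if the learner is not charged for the complexity of what it did not need. In a factored Markov decision process (FMDP), that complexity is measured by the in-degree, the largest number of parents of a feature. Learning a model takes a number of samples exponential in the in-degree, so one irrelevant feature with many parents can dominate the cost.

Guo and Brunskill (2017) showed that this cost can sometimes be avoided. With rewards in $[0,1]$, their algorithm FS-EE reaches near-optimal average reward after

$$\tilde O\left(\frac{J^4\max(D,T_\epsilon)^{18}\,n^{4J+c}\,|A|^4\,d^{8J+c}}{\epsilon^6}\right)$$

steps. Here $J$ is the in-degree of the necessary features, $D$ is the diameter, $T_\epsilon$ is the return mixing time, and $c$ is a constant. Their theorem constrains the unnecessary features in two ways. Every joint value of all features must be reachable (the Diameter Assumption). A wrong parent set must be exposed by some set at most twice as large (the Superset Assumption). They ask whether the second condition can be weakened.

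Our contribution is to show that both conditions can be dropped, at a nearly optimal sample complexity. The unnecessary features may depend on the actions, on every feature, and on the whole history. Our bound is linear in the bias span $H$, which can be replaced by $\min(D,T_\epsilon)$, and none of these quantities has to be known. For bounded $d$ and $k=\Theta(J\log n)$, it matches our lower bound up to logarithmic factors.

The key idea is to test a feature's model only on the predictions that the current policy relies on. We split the gap between promised and collected reward into one observable term per feature. The split holds on every trajectory, so it needs no assumption on the unnecessary features. A model that accumulates too much of the gap is discarded, and with high probability a correct model never is.

Our results concern sample complexity. FS-Audit solves an optimistic planning problem for which we give no efficient method.

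## 2 Related Work

For FMDPs with known structure, Kearns and Koller (1999) gave polynomial sample complexity. Regret bounds were developed by Osband and Van Roy (2014), Tian et al. (2020) and Chen et al. (2021). Unknown structure was treated by Strehl et al. (2007), Diuk et al. (2009), Chakraborty and Stone (2011), and, with $\sqrt T$ regret, by Rosenberg and Mansour (2021). All of these bounds depend on the in-degree of the full feature set.

Feature selection is also a case of choosing among state representations (Maillard et al., 2013; Ortner et al., 2019). Those algorithms tolerate arbitrary unnecessary features. They treat each subset of features as a separate tabular model, so their bounds are exponential in the size of the necessary set $F$. Efroni et al. (2022) obtain bounds polynomial in $d^{|F|}$ and $\log n$ in episodic problems. They need a reachability condition, and their irrelevant features must evolve independently of the actions and of $F$. Our lower bound rules out logarithmic dependence on $n$ in the present setting.

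The table gives the number of steps needed for $\epsilon$-optimal average reward. Regret bounds are converted to our notation and logarithms are omitted.

| Result | Unnecessary features | Steps |
|---|---|---|
| Guo and Brunskill (2017) | Superset and Diameter Assumptions | $J^4\max(D,T_\epsilon)^{18}\lvert A\rvert^4n^{4J+c}d^{8J+c}/\epsilon^6$ |
| Maillard et al. (2013) | any dynamics | $D^2\lvert A\rvert^2\binom n{\lvert F\rvert}d^{3\lvert F\rvert}/\epsilon^2$ |
| Rosenberg and Mansour (2021) | in-degree at most $J$ | $D^2n^2\lvert A\rvert\binom nJ^2d^{2J+1}/\epsilon^2$ |
| Theorem 1 | any dynamics | $Hk\lvert A\rvert\binom nJd^{J+2}/\epsilon^2$ |
| Theorem 2 (lower bound) | | $H\lvert A\rvert\binom nJ(d-1)^J/\epsilon^2$ |

Theorem 1 improves on the bound of Rosenberg and Mansour even when every feature is necessary. Their algorithm has the advantages of being oracle-efficient and of handling factored actions.

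We borrow several tools. Following an optimistic model until it underperforms is the approach of Maillard et al. (2013). Our tests are betting martingales (Ville, 1939; Shafer, 2021), which Appel and Kosoy (2025) used for decision making with partially specified models. We plan with the exponential Bellman operator of Howard and Matheson (1972). We also use the Hellinger analysis of likelihood methods (Zhang, 2006) and the log-determinant potential with infrequent updates (Abbasi-Yadkori et al., 2011). To our knowledge, the per-feature split of the reward gap and the sharing of tests among parent sets are new.

## 3 Setting

Let $\mathrm{Dom}=\{0,\dots,d-1\}$ with $d\ge2$. The state space is $S=\mathrm{Dom}^n$ and the action set $A$ is finite. There are $\ell\ge1$ reward factors, indexed by $R=\{n+1,\dots,n+\ell\}$, which also take values in $\mathrm{Dom}$. Features and reward factors are together called *coordinates*. We write $y[W]$ for the restriction of a vector $y$ to the index set $W$.

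Interaction is a single trajectory. At step $t$ the agent sees $s_t$, chooses $a_t$, and observes an outcome $y_t\in\mathrm{Dom}^{n+\ell}$. The first $n$ coordinates of $y_t$ form $s_{t+1}$. The reward is $r_t=r(y_t[R])$ for a known function $r$ with values in $[0,1]$, such as a normalized sum.

A *table with parent set $W$* assigns to each $(s,a)$ a distribution $p(\cdot\mid s,a)$ on $\mathrm{Dom}$ that depends only on $(s[W],a)$.

There is an unknown set $F$ of *necessary features* that contains the parents of its own members and of the reward factors. Assumption 1 below makes this precise. These features form an MDP $M_F$ on $\mathrm{Dom}^F$, with in-degree $J$ and optimal average reward $U^*$. We set $k=|F|+\ell$ and

$$N_K=|A|\sum_{i=0}^K\binom ni(d-1)^i .$$

The sum counts the states with at most $K$ nonzero features. Hence $|A|d^K\le N_K\le|A|\binom nKd^K$ for $1\le K\le n$, and also $N_K\ge\max\{n,\binom nK\}$.

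A pair $(U,H)$ with $H\ge1$ is *attainable* if there are $\pi:\mathrm{Dom}^F\to A$ and $h:\mathrm{Dom}^F\to[0,H]$ such that, in $M_F$,

$$\mathbb E\big[r(y[R])+h(y[F])\,\big|\,z,\pi(z)\big]\ \ge\ U+h(z)\qquad\text{for all }z\in\mathrm{Dom}^F. \tag{1}$$

Evaluating (1) at a maximizer of $h$ shows that $U\le1$. Lemma 1 shows that the bias span, the diameter and the mixing time each give an attainable pair.

The regret after $T$ steps is $U^*T-\sum_{t\le T}r_t$. For distributions on $\mathrm{Dom}$ we write

$$\mathrm{Hel}(p,p')=\sum_o\big(\sqrt{p(o)}-\sqrt{p'(o)}\big)^2\le2 .$$

For tables, $\mathrm{Hel}_t(p,p')$ is this quantity at $(s_t,a_t)$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

## 4 Difficulty of Feature Selection

Suppose an unnecessary feature is the parity of many fair bits. Conditioned on any few of them it looks like a fair coin, so no comparison with a small superset detects that the coin model is wrong. A planner that trusts this model may wait for a combination of values that never occurs.

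The agent does notice that the promised reward fails to arrive. But if it responds by discarding only the feature set it was using, it may have to work through $\binom n{|F|}$ sets. It has to determine which part of the model was responsible.

### 4.1 Intuition for an Audit

A plan forecasts the value of the next outcome. Imagine revealing that outcome one coordinate at a time, and updating the forecast after each coordinate using the plan's own tables. The ratio of realized to forecast value is then a product with one factor per coordinate.

If the table for coordinate $i$ is correct, its factor has conditional mean one, however wrong the other tables are. So we keep an account of the logarithms of these factors, and close the account when its balance is too large. The total reward gap is then controlled by the number of accounts.

It remains to choose what an account stands for. One account per feature and parent set gives about $n^{J+1}$ accounts, a factor $n$ too many. One account per feature requires comparing tables with unrelated parents, which in our analysis costs another factor exponential in $J$. We instead share an account among the parent sets that extend a given set of $J-1$ features. This gives about $n^J$ accounts, and each comparison involves only about $d^2$ parameters.

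## 5 Algorithm

FS-Audit runs in stages $j=1,2,\dots$. Stage $j$ lasts $m=2^j$ steps and uses only its own data. In this stage set

$$L=\ln(2m/\delta),\qquad \beta=4d^2L .$$

**Levels.** A *level* $\kappa=(K,q)$ is a guess for $(J,k)$, where $1\le K\le n$ and $q\ge K+\ell$ is a power of two. Its rate is

$$\eta_\kappa=\frac{500\,j^2\,q\,N_K\,d^2L^2}{\epsilon\,m}. \tag{2}$$

The level is *admitted* if $\eta_\kappa\le1/2$.

**Accounts.** A *stem* for the level $(K,q)$ is a set $B$ of $K-1$ features. There is an account $(\kappa,i,B)$ for each admitted level $\kappa$, coordinate $i$ and stem $B$.

**Plans.** A *plan* at an admitted level $\kappa=(K,q)$ consists of:

- a set $G$ of features with $|G|+\ell\le q$;
- for each $i\in G\cup R$, a stem $B_i\subseteq G$ whose account $(\kappa,i,B_i)$ is open, and a feature $v_i\in G\setminus B_i$;
- for each $i\in G\cup R$, a table $p_i$ with parent set $B_i\cup\{v_i\}$ that is plausible for $(i,B_i)$, as defined in Section 5.1;
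- a policy $\pi:\mathrm{Dom}^G\to A$, a function $V:\mathrm{Dom}^G\to[1/2,1]$, and a *promise* $\rho\in[0,1]$.

Write $\psi(y)=e^{-\eta_\kappa r(y[R])}\,V(y[G])$, which lies in $[1/4,1]$. A plan must satisfy

$$\sum_{y\in\mathrm{Dom}^{G\cup R}}\psi(y)\prod_{i\in G\cup R}p_i\big(y[i]\mid z,\pi(z)\big)\ \le\ e^{-\eta_\kappa\rho}\,V(z)\qquad\text{for all }z\in\mathrm{Dom}^G. \tag{3}$$

The plans form a finite union of compact sets, so if any plan exists, one has the largest promise. Ties are broken by a fixed rule.

**Factors.** Suppose a plan is in use at step $t$. List $G\cup R$ as $i_1<\dots<i_f$. For $0\le e\le f$, let $\Psi_{t,e}$ be the expectation of $\psi(y)$ when coordinates $i_1,\dots,i_e$ are fixed to their values in $y_t$, and each later coordinate $i$ is drawn independently from $p_i(\cdot\mid s_t,a_t)$. Define

$$X_{t,i_e}=\Psi_{t,e}/\Psi_{t,e-1}\in[1/4,4]. \tag{4}$$

This is well defined even if the plan gives $y_t$ probability zero.

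**Novelty.** Let $\phi_K(s,a)$ be the 0/1 vector indexed by triples $(W,x,a')$, where $W$ is a set of $K$ features, $x\in\mathrm{Dom}^W$ and $a'\in A$. The entry at $(W,x,a')$ is one when $s[W]=x$ and $a=a'$. Put

$$\Sigma_{K,t}=I+\sum_{\tau<t}\phi_K(s_\tau,a_\tau)\phi_K(s_\tau,a_\tau)^\top .$$

> **Algorithm 1: FS-Audit$(\epsilon,\delta)$**
>
> For each stage $j=1,2,\dots$:
> 1. Discard all data and open every account with balance zero.
> 2. Until $2^j$ steps have been taken in this stage: if a plan exists at some admitted level, call RunAndAudit on a plan with the largest promise; otherwise take one arbitrary action.

> **Algorithm 2: RunAndAudit**
>
> Let $\kappa=(K,q)$ be the plan's level, and fix $\Sigma$ to the current value of $\Sigma_{K,t}$. Repeat:
> 1. Play $a_t=\pi(s_t[G])$ and observe $y_t$.
> 2. Compute the novelty $u_t=\min\{1,\ \phi_K(s_t,a_t)^\top\Sigma^{-1}\phi_K(s_t,a_t)\}$.
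> 3. For each $i\in G\cup R$, add $\ln X_{t,i}-30\beta u_t$ to the account $(\kappa,i,B_i)$. Close the account if its balance exceeds $4L$.
>
> Stop when the novelties in this call sum to at least one, an account closes, or the stage ends.

One call of Algorithm 2 is an *episode*. We write $\rho_t$ for the promise in force at step $t$, with $\rho_t=0$ when there is no plan.

### 5.1 Plausible Tables

A stem $B$ partitions $S\times A$ into *blocks*, one for each value of $(s[B],a)$. Fix a coordinate $i$ and a block $E$. We write $\tau\in E$ when $(s_\tau,a_\tau)\in E$.

Each feature $v\notin B$ gives an empirical table on $E$. At $(s,a)\in E$ it is the empirical distribution of $y_\tau[i]$ over the earlier steps $\tau\in E$ with $s_\tau[v]=s[v]$. It is uniform if there are no such steps. Among these tables, let $\hat p_{t,i,E}$ be the one with the largest likelihood on the earlier steps in $E$.

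A table $p$ with parent set $B\cup\{v\}$, for some $v\notin B$, is *plausible for $(i,B)$* at time $t$ if

$$\sum_{\tau<t,\ \tau\in E}\mathrm{Hel}_\tau(p,\hat p_{t,i,E})\le\beta\qquad\text{for every block }E\text{ of }B. \tag{5}$$

## 6 Theoretical Analysis

Section 6.1 states our assumption. Section 6.2 gives the main theorem and derives it from two lemmas, one bounding the shortfall of rewards below promises and one bounding the promises from below. Sections 6.3 and 6.4 collect supporting facts. Sections 6.5 and 6.6 prove the two lemmas.

### 6.1 Assumptions

**Assumption 1** (Necessary Feature Assumption). There are a set $F$ of features and an integer $J\ge1$ such that each $i\in F\cup R$ has a table $P_i$ with a parent set $Par_i\subseteq F$ of size $J$. Conditionally on the history up to and including $a_t$:

- $y_t[i]$ has law $P_i(\cdot\mid s_t,a_t)$ for each $i\in F\cup R$;
- these variables and the vector of all remaining coordinates of $y_t$ are mutually independent.

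Smaller parent sets can be padded inside $F$. So every FMDP in the setting of Guo and Brunskill satisfies Assumption 1, whether or not it satisfies their two further assumptions. The joint law of the unnecessary features may be chosen by an adversary who sees the whole history.

### 6.2 Main Theorem

**Theorem 1.** Let $\epsilon,\delta\in(0,1]$ and $\Lambda(T)=\log_2^3(T+1)\ln^2(4T/\delta)$. Under Assumption 1, with probability at least $1-\delta$, FS-Audit satisfies the following for every attainable pair $(U,H)$.

1. For all $T\ge1$,
$$UT-\sum_{t=1}^Tr_t\ \le\ \epsilon T+\frac{2000\,H\,k\,d^2N_J}{\epsilon}\,\Lambda(T).$$
2. The average reward $\frac1T\sum_{t\le T}r_t$ is at least $U-2\epsilon$ for all $T\ge T_0$, where
$$T_0=\tilde O\left(\frac{Hkd^2N_J}{\epsilon^2}\right)\le\tilde O\left(\frac{Hk|A|\binom nJd^{J+2}}{\epsilon^2}\right).$$

By Lemma 1, we may take $U=U^*$ with $H$ equal to the bias span or the diameter. We may also take $U=U^*-\epsilon$ with $H=T_\epsilon$.

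*Proof.* Let $q^*<2k$ be the least power of two that is at least $k$. Put $\kappa^*=(J,q^*)$ and $\eta^*=\eta_{\kappa^*}$. Consider any initial segment of stage $j$.

The Shortfall Lemma (Lemma 8) gives $\sum_t(\rho_t-r_t)\le\epsilon m/2$ on this segment. The Optimism Lemma (Lemma 9) gives $\rho_t\ge U-2\eta^*H$ throughout the stage, except with probability $\delta/m$. Adding these and using (2),

$$\sum_t(U-r_t)\ \le\ \frac{\epsilon m}2+\frac{2000\,Hkd^2N_J\,j^2L^2}{\epsilon}. \tag{6}$$

The failure probabilities $\delta/2^j$ sum to $\delta$.

If step $T$ lies in stage $j$, then $2^j\le T+1$. So the full lengths of stages $1,\dots,j$ sum to $2^{j+1}-2\le2T$. Also $j\le\log_2(T+1)$, and $L\le\ln(4T/\delta)$ in each of these stages. Summing (6) over them gives part 1. Part 2 follows because the second term in part 1 is at most $\epsilon T$ for $T\ge T_0$. ∎

**Corollary 1.** Fix $C\ge1$ and use $\epsilon=\min\{1,\sqrt{C/2^j}\}$ in stage $j$. If $(U^*,H)$ is attainable, then with probability at least $1-\delta$ the regret at every time $T$ is

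$$\tilde O\Big(\big(\sqrt C+Hkd^2N_J/\sqrt C\big)\sqrt T\Big).$$

In particular, $C=1$ gives $\sqrt T$ regret with no prior knowledge, and $C=Hkd^2N_J$ gives regret $\tilde O(d\sqrt{HkN_JT})$.

*Proof.* A stage with $m\le C$ has regret at most $m\le\sqrt{Cm}$. Apply (6) to the other stages and sum the geometric series. ∎

### 6.3 Small Lemmas

**Lemma 1** (Attainability Lemma). Suppose the optimal average reward $U^*$ of $M_F$ does not depend on the initial state.

1. $(U^*,H)$ is attainable if $H\ge1$ bounds the span $\max h^*-\min h^*$ of an optimal bias function $h^*$.
2. $(U^*,D)$ is attainable if $M_F$, or the full FMDP, has diameter at most $D$.
3. $(U^*-\epsilon,T_\epsilon)$ is attainable if some policy $\pi:\mathrm{Dom}^F\to A$ has expected $T_\epsilon$-step average reward at least $U^*-\epsilon$ from every state.

*Proof.* A finite MDP with constant optimal gain has a solution $h^*$ of

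$$U^*+h^*(z)=\max_a\mathbb E[r+h^*(z')\mid z,a]$$

(Puterman, 1994, Chapter 9). Shifting $h^*$ to have minimum zero gives part 1.

Part 2 is the argument of Bartlett and Tewari (2009). Under any policy, $h^*(s_t[F])+\sum_{\tau<t}(r_\tau-U^*)$ is a supermartingale with bounded increments. Start at a minimizer of $h^*$, and stop on reaching a maximizer, using a policy that does so in expected time at most $D$. Optional stopping bounds the span by $U^*D\le D$.

For part 3, let $w_t$ be the expected $t$-step total reward of $\pi$, and put $h=T_\epsilon^{-1}\sum_{t=0}^{T_\epsilon-1}w_t\in[0,T_\epsilon]$. By telescoping,

$$\mathbb E[r+h(z')\mid z,\pi(z)]-h(z)=w_{T_\epsilon}(z)/T_\epsilon\ge U^*-\epsilon.\qquad∎$$

**Lemma 2** (Exponential Bellman Lemma). Let $\pi,h$ satisfy (1). Let $\eta>0$ be such that $\rho=U-2\eta H>0$, and put $V=1-\eta h$. Then $V$ takes values in $[1/2,1]$, and for all $z$,

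$$\mathbb E\big[e^{-\eta r(y[R])}V(y[F])\,\big|\,z,\pi(z)\big]\le e^{-\eta\rho}V(z).$$

*Proof.* Since $U\le1$ we have $\eta H<1/2$, which gives the range of $V$. Abbreviate $r=r(y[R])$ and $h'=h(y[F])$. Using $e^{-\eta r}\le1-\eta r+\eta^2/2$ and $H\ge1$,

$$e^{-\eta r}(1-\eta h')\le(1-\eta r)(1-\eta h')+\eta^2/2\le1-\eta(r+h')+2\eta^2H .$$

By (1), the expectation is at most $V(z)-\eta\rho$. Since $V(z)\le1$, this is at most $(1-\eta\rho)V(z)\le e^{-\eta\rho}V(z)$. ∎

The loss here is of order $\eta H$ rather than $\eta H^2$. This is why Theorem 1 is linear in $H$.

**Lemma 3** (Betting Lemma). Let $p,P$ be distributions on $\mathrm{Dom}$. If $x:\mathrm{Dom}\to[0,4]$ satisfies $\sum_op(o)x(o)=1$, then

$$\sum_oP(o)\sqrt{x(o)}\le1+3\,\mathrm{Hel}(p,P).$$

*Proof.* Put $w=\sqrt x-1\in[-1,1]$ and $g=\sqrt P-\sqrt p$. From $\sum p(1+w)^2=1$ we get $\sum pw=-\frac12\sum pw^2$. Since $P=p+2g\sqrt p+g^2$,

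$$\sum Pw=-\tfrac12\sum pw^2+2\sum g\sqrt p\,w+\sum g^2w\le2\sum g^2+\sum g^2 .$$

The last step uses $2ab\le2a^2+b^2/2$ and $w\le1$. ∎

**Lemma 4** (Counting Lemma). In stage $j$:

1. every admitted level $(K,q)$ has $qN_K\le m$, and at most $j^2$ levels are admitted;
2. the level $(K,q)$ has at most $qN_K$ accounts;
3. the vectors $\phi_K(s,a)$ span a space of dimension at most $N_K$.

*Proof.* The bound $qN_K\le m$ follows from (2) and $\eta_\kappa\le1/2$. Since $N_K\ge2^K$, it forces $K\le j$ and $q\in\{2,4,\dots,2^j\}$.

The number of accounts is $(n+\ell)\binom n{K-1}$. We have

$$n\tbinom n{K-1}=K\tbinom nK+(K-1)\tbinom n{K-1}\le KN_K\qquad\text{and}\qquad\ell\tbinom n{K-1}\le\ell N_K .$$

Since $K+\ell\le q$, part 2 follows.

For part 3, view each entry of $\phi_K$ as a function of $(s,a)$, and substitute $\mathbf 1\{s[v]=0\}=1-\sum_{o\ne0}\mathbf 1\{s[v]=o\}$. The entry becomes a linear combination of functions $\mathbf 1\{s[W]=x,\ a=a'\}$ in which $|W|\le K$ and $x$ has no zero entry. There are $N_K$ such functions, and row rank equals column rank. ∎

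### 6.4 Plausible Tables

For the rest of Section 6, fix a stage and condition on everything before it. Sums over time run within this stage. For each $i\in F\cup R$ fix a stem $B_i^*\subset Par_i$ of size $J-1$.

We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $1/\alpha$ with probability at most $\alpha$.

**Lemma 5** (Confidence Lemma). Suppose $\kappa^*$ is admitted. With probability at least $1-\delta/(2m)$, for every $i\in F\cup R$, the table $P_i$ is plausible for $(i,B_i^*)$ at every step of the stage.

*Proof.* Fix $i$, a block $E$ of $B_i^*$, and a nonrandom table $p$ on $E$. Given the history, at a step $\tau\in E$ the variable $\sqrt{p(y_\tau[i]\mid s_\tau,a_\tau)/P_i(y_\tau[i]\mid s_\tau,a_\tau)}$ has mean at most

$$1-\tfrac12\mathrm{Hel}_\tau(p,P_i)\le e^{-\mathrm{Hel}_\tau(p,P_i)/2}.$$

By Ville's inequality, with probability at least $1-\alpha$, for all $t$,

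$$\sum_{\tau<t,\ \tau\in E}\mathrm{Hel}_\tau(p,P_i)\le\sum_{\tau<t,\ \tau\in E}\ln\frac{P_i(y_\tau[i]\mid s_\tau,a_\tau)}{p(y_\tau[i]\mid s_\tau,a_\tau)}+2\ln\frac1\alpha. \tag{7}$$

An empirical table on $E$ is determined by a feature $v$ and $d^2$ counts in $\{0,\dots,m-1\}$. So there are at most $nm^{d^2}\le m^{d^2+1}$ possible empirical tables. There are $k|A|d^{J-1}\le m$ pairs $(i,E)$. Both counts use Lemma 4.

Take $\alpha=\delta/(2m^{d^2+3})$. By a union bound, with probability at least $1-\delta/(2m)$, (7) holds for all of these choices, and in particular for $p=\hat p_{t,i,E}$.

On $E$, the table $P_i$ depends only on the single feature in $Par_i\setminus B_i^*$. Its likelihood is therefore at most that of the empirical table for this feature, and hence at most that of $\hat p_{t,i,E}$. So the sum on the right of (7) is nonpositive. Finally, $2\ln(1/\alpha)\le2(d^2+3)L\le\beta$. ∎

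**Lemma 6** (Width Lemma). Let $|B|=K-1$, and let $p,p'$ both be plausible for $(i,B)$ at time $t$. Then for every $(s,a)$,

$$\mathrm{Hel}\big(p(\cdot\mid s,a),p'(\cdot\mid s,a)\big)\le5\beta\,\min\{1,\ \phi_K(s,a)^\top\Sigma_{K,t}^{-1}\phi_K(s,a)\}.$$

*Proof.* Let $E$ be the block containing $(s,a)$, and let $W$ be the parent set of $p$. The block $E$ is a disjoint union of $d$ sets, each indicated by one entry $(W,x,a)$ of $\phi_K$, and $p$ is constant on each. So for each $o\in\mathrm{Dom}$ there is a nonnegative vector $\theta_o$ with

$$\langle\theta_o,\phi_K(\cdot)\rangle=\mathbf 1_E(\cdot)\sqrt{p(o\mid\cdot)},\qquad\sum_o\|\theta_o\|^2=d .$$

Define $\theta'_o$ from $p'$ in the same way, and put $g_o=\theta_o-\theta'_o$. By nonnegativity, $\sum_o\|g_o\|^2\le2d$. We also have $\mathrm{Hel}_\tau(p,p')\le2\mathrm{Hel}_\tau(p,\hat p_{t,i,E})+2\mathrm{Hel}_\tau(p',\hat p_{t,i,E})$ for $\tau\in E$. So (5) gives

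$$\sum_og_o^\top\Sigma_{K,t}\,g_o\le2d+\sum_{\tau<t,\ \tau\in E}\mathrm{Hel}_\tau(p,p')\le2d+4\beta\le5\beta .$$

The distance to be bounded equals $\sum_o\langle g_o,\phi_K(s,a)\rangle^2$. By Cauchy–Schwarz it is at most $5\beta\,\phi_K(s,a)^\top\Sigma_{K,t}^{-1}\phi_K(s,a)$. It is also at most $2\le5\beta$. ∎

### 6.5 RunAndAudit

The two lemmas in this section hold on every trajectory and do not use Assumption 1.

**Lemma 7** (Novelty Lemma). The novelties of all steps played at a level $(K,q)$ sum to at most $2N_KL$.

*Proof.* Consider an episode at this level, with steps $t_0,\dots,t_1$ and total novelty $u$. The stopping rule gives $u\le2$. For a positive semidefinite matrix $Y$ we have $\det(I+Y)\ge1+\operatorname{tr}Y$. Therefore

$$\ln\det\Sigma_{K,t_1+1}-\ln\det\Sigma_{K,t_0}\ge\ln(1+u)\ge u/2 .$$

Episodes are disjoint and $\det\Sigma_{K,t}$ is nondecreasing. So the total novelty is at most twice the log-determinant at the end of the stage.

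At that time $\Sigma_{K,t}-I$ has rank at most $N_K$ by Lemma 4, and trace $m\binom nK\le mN_K$. By concavity of the logarithm, the log-determinant is at most $N_K\ln(1+m)\le N_KL$. ∎

**Lemma 8** (Shortfall Lemma). On every initial segment of the stage, $\sum_t(\rho_t-r_t)\le\epsilon m/2$.

*Proof.* Steps without a plan contribute at most zero. Fix an admitted level $\kappa=(K,q)$, and write $\eta=\eta_\kappa$ and $N=N_K$. Let $\mathcal T$ be the set of steps in the segment that are played at this level.

For $t\in\mathcal T$, the product of the factors (4) is $\psi(y_t)/\Psi_{t,0}$. By (3), $\Psi_{t,0}\le e^{-\eta\rho_t}V(s_t[G])$. Taking logarithms,

$$\eta(\rho_t-r_t)\le\sum_{i\in G\cup R}\ln X_{t,i}+\ln V(s_t[G])-\ln V(s_{t+1}[G]). \tag{8}$$

We sum (8) over $\mathcal T$ and bound the two kinds of terms.

*The factors.* An account is updated only while its balance is at most $4L$, and an update adds at most $\ln4\le L$. So no balance ever exceeds $5L$. Each step updates at most $q$ accounts. Summing the balances at level $\kappa$ and using Lemmas 4 and 7,

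$$\sum_{t\in\mathcal T}\sum_i\ln X_{t,i}\le5L\cdot qN+30\beta q\cdot2NL\le245\,qNd^2L^2 .$$

*The terms in $V$.* These telescope within an episode to at most $\ln2$. At most $2NL$ episodes end because their novelty reaches one, at most $qN$ end because an account closes, and at most one is cut off by the end of the segment. The total contribution is at most $2NL+qN+1\le4qNd^2L^2$.

Combining these bounds and using (2),

$$\sum_{t\in\mathcal T}(\rho_t-r_t)\le\frac{250\,qNd^2L^2}{\eta}=\frac{\epsilon m}{2j^2}.$$

At most $j^2$ levels are admitted, which proves the lemma. ∎

### 6.6 Optimism

**Lemma 9** (Optimism Lemma). With probability at least $1-\delta/m$, every step of the stage satisfies $\rho_t\ge U-2\eta^*H$ for every attainable pair $(U,H)$.

*Proof.* If $\kappa^*$ is not admitted, then $U-2\eta^*H<0\le\rho_t$. So assume that it is admitted. We first show that the accounts $(\kappa^*,i,B_i^*)$, for $i\in F\cup R$, stay open.

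Fix $i$, and let $\mathcal T_i$ be the set of steps at which its account is updated. Whether $t\in\mathcal T_i$, and which table $p_i$ is then in use, are determined before $y_t$ is drawn.

For $t\in\mathcal T_i$, condition on the history up to $a_t$ and on every coordinate of $y_t$ except $i$. By Assumption 1, $y_t[i]$ still has law $P_i(\cdot\mid s_t,a_t)$. By (4), $X_{t,i}=x(y_t[i])$ for a function $x:\mathrm{Dom}\to[1/4,4]$ that is fixed by this conditioning. Averaging the numerator of (4) over $y_t[i]\sim p_i(\cdot\mid s_t,a_t)$ gives the denominator, so $\sum_op_i(o\mid s_t,a_t)x(o)=1$.

By Lemma 3, the conditional mean of $\sqrt{X_{t,i}}$ is at most $e^{3\mathrm{Hel}_t(p_i,P_i)}$. This bound depends only on the history. Hence

$$Z_t=\exp\sum_{\tau\le t,\ \tau\in\mathcal T_i}\Big(\tfrac12\ln X_{\tau,i}-3\,\mathrm{Hel}_\tau(p_i,P_i)\Big)$$

is a nonnegative supermartingale, where $p_i$ denotes the table in use at step $\tau$. By Ville's inequality and a union bound, $Z_t\le e^{2L}$ for all $t$ and all $i\in F\cup R$, except with probability $ke^{-2L}\le\delta/(2m)$.

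Assume this event and the event of Lemma 5. For $\tau\in\mathcal T_i$, both $p_i$ and $P_i$ were plausible for $(i,B_i^*)$ when the episode containing $\tau$ began. Lemma 6, applied at that time, gives $\mathrm{Hel}_\tau(p_i,P_i)\le5\beta u_\tau$. So the balance after any step $t$ satisfies

$$\sum_{\tau\le t,\ \tau\in\mathcal T_i}\big(\ln X_{\tau,i}-30\beta u_\tau\big)\le2\ln Z_t\le4L,$$

and the account never closes.

Now let $(U,H)$ be attainable, and put $\rho=U-2\eta^*H$. If $\rho\le0$ there is nothing to prove. Otherwise take $G=F$, the stems $B_i^*$, the tables $P_i$, and the $\pi$ and $V$ of Lemma 2. The accounts are open, the tables are plausible, and Lemma 2 gives (3). So a plan at level $\kappa^*$ with promise $\rho$ is available whenever the algorithm chooses, and the chosen plan promises at least as much. ∎

## 7 Lower Bound

Part 1 of Theorem 1 allows regret $\epsilon T$ on every problem, plus a cost proportional to $1/\epsilon$ that depends on the problem. The next theorem shows that this trade-off cannot be avoided.

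**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let

$$n\ge1024,\qquad2\le J\le\sqrt n,\qquad d\ge2,\qquad|A|\ge9,\qquad H\ge3J(d+\log_2n).$$

For every algorithm, every $T\ge1$ and every $\epsilon>0$, at least one of the following holds.

1. The expected regret exceeds $\epsilon T$ on an FMDP with two necessary features.
2. The expected regret is at least $c\min\{T,HN_J/\epsilon\}$ on an FMDP whose necessary features have in-degree $J$ and for which $k\le2J\log_2n$.

In both cases the FMDP satisfies Assumption 1 and $(U^*,H)$ is attainable.

The proof is in Appendix A. If $\epsilon<c$ and $T<cHN_J/\epsilon^2$, the expected regret exceeds $\epsilon T$ in both cases. So $\Omega(HN_J/\epsilon^2)$ steps are needed for $\epsilon$-optimal expected average reward. Theorem 1 with $\delta=\epsilon$, after rescaling $\epsilon$ by a constant, shows that $\tilde O(kd^2\cdot HN_J/\epsilon^2)$ steps suffice.

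In this range $J\log n=O(\log N_J)$. For binary features and $k\le2J\log_2n$, the optimal sample complexity of feature selection is therefore

$$\tilde\Theta\left(\frac{H|A|\binom nJ}{\epsilon^2}\right).$$

## 8 Discussion and Conclusion

We have shown that feature selection in FMDPs needs no condition on the dynamics of the unnecessary features. FS-Audit adapts to the in-degree and number of the necessary features and to the bias span. Its sample complexity is within a factor $kd^2$ of the lower bound, up to logarithms.

Guo and Brunskill also ask whether a learner can eventually stop trying larger parent sets. Without further assumptions it cannot stop early. In Appendix A, the choice $\epsilon=HQ/T$ makes the domains independent of $T$, where $Q=\Omega(N_J)$. So an algorithm whose expected regret on one fixed domain with two necessary features never exceeds $HQ$ has, on some domain of in-degree $J$, expected regret $\Omega(T)$ for infinitely many $T$. For $J=\lfloor\sqrt n\rfloor$, the threshold $HQ$ is superpolynomial in $n$.

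Three questions remain. We have not determined the optimal dependence on $k$, or whether the factor $d^2$ is needed. We do not know whether the guarantee can be achieved efficiently with a standard planning oracle. Finally, Lemma 9 uses the conditional independence of simultaneous outcomes that is part of the definition of an FMDP. It does not cover unnecessary features that reveal the noise of a necessary feature within the same step.

## Appendix A: Register Domain

This appendix proves Theorem 2. The domain joins a deterministic selector, which lets the agent try one parent configuration at a time, to the two-state chain of Jaksch et al. (2010). A safe action makes exploration costly, as in Lattimore (2015). Some features are used as bits, with any nonzero value read as one.

**The selector.** The actions are `reset`, `next`, `add`, `safe`, four moves $(\sigma_1,\sigma_2)\in\{\text{left},\text{right}\}^2$, and $|A|-8$ *probes*. The selector has credit bits $c_1,\dots,c_J$, binary trees of bits, and registers with values in $\mathrm{Dom}$.

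- For $J\ge3$, let $g=\lfloor\sqrt n\rfloor-5$. There are two complete binary trees of depth $b=\lceil\log_2g\rceil$. Choose $g$ leaves in each. Attach a register to each of the $g^2$ pairs consisting of one chosen leaf from each tree.
- For $J=2$, there is one tree with $2^b\in(n/8,n/4]$ leaves, and a register is attached to each leaf.

The actions work as follows. Any selector feature not mentioned keeps its value.

- `reset` sets the credits to one, and sets all tree bits and registers to zero.
- `next` copies $c_1$ to each root and clears the other tree bits. It also sets $c_i\leftarrow c_{i+1}$ for $i<J$, and $c_J\leftarrow0$.
- A move $(\sigma_1,\sigma_2)$ makes every $\sigma_e$-child in tree $e$ copy its parent's bit, and clears the other tree bits.
- `add` increments, modulo $d$, every register whose attached leaves are all on.

Credits and tree bits have at most two parents. A register has three parents when $J\ge3$ and two when $J=2$.

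The selector starts in the state produced by `reset`. Between consecutive uses of `next`, at most one register can be incremented. Only the first $J$ uses of `next` after a reset turn a root on. So at most $J$ registers are nonzero at any time.

An *arm* $\theta$ consists of $J$ registers, a nonzero value for each, and a probe. It is *pulled* when those registers hold those values and that probe is played. At most one arm is pulled at each step.

With $n'$ registers there are $Q=(|A|-8)\binom{n'}J(d-1)^J\ge16$ arms. For $J\ge3$ we have $n'-J\ge n-13\sqrt n$, so

$$\tbinom{n'}J\Big/\tbinom nJ\ge(1-13/\sqrt n)^{\sqrt n}\ge4^{-13}.$$

The same lower bound holds for $J=2$, because $n'>n/8$. Since $J\le\sqrt n$, successive terms in the sum defining $N_J$ at least double. Hence $N_J\le2|A|\binom nJ(d-1)^J$, and $Q\ge4^{-13}N_J/18$.

**The rewards.** Set

$$p=2/H,\qquad\gamma=10^{-6}\min\{1,\ HQ/(\epsilon T)\},\qquad\Delta=48\gamma p,\qquad\lambda=p(2-p).$$

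Then $p\le1/4$ and $\Delta\le p/4$.

There are two more bits, $\xi$ and $\omega$, both initially zero. Write $\zeta=\xi\vee\omega$. The next value of $\omega$ is one with probability $(1-p)\zeta$. The next value of $\xi$ is one with probability $p_t$, where:

- in the domain $M_0$, $p_t=p$ at every step;
- in the domain $M_\theta$, $p_t=p+\Delta$ when $\theta$ is pulled, and $p_t=p$ otherwise.

So $\zeta$ moves from 0 to 1 with probability $p_t$, and from 1 to 0 with probability $p(1-p_t)$. There is one reward factor, which is Bernoulli with mean $\zeta/2+\gamma\mathbf 1\{a=\texttt{safe}\}$.

The domain uses at most $g^2+8g+J+2\le(g+5)^2\le n$ features when $J\ge3$, and at most $3n/4+3\le n$ when $J=2$. Any remaining features are constant.

In $M_0$ only $\xi$ and $\omega$ are necessary. In $M_\theta$ we also need the $J$ registers of $\theta$, the paths from their leaves to the roots, and the credits. Thus $k\le2J+2J(b+1)+3$ when $J\ge3$, and $k\le2(b+1)+7$ when $J=2$. Both bounds are at most $2J\log_2n$.

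**Attainability.** Consider the MDP on $\zeta$ alone, in which both `safe` and a pull of $\theta$ are always available. Every other action has the same effect on $\zeta$ as `safe` and a smaller reward. So the optimal gain $U$ of this MDP is at least that of $M_\theta$. Its diameter is at most $1/(p(1-p))\le2H/3$. By the proof of Lemma 1, it has an optimal bias $h_0$ with values in $[0,2H/3]$.

Let $\mathrm{dist}(z)$ be the least number of steps needed to give the registers of $\theta$ their target values. Starting with `reset` shows that $\mathrm{dist}(z)\le1+J(b+d)\le H/3$ for every $z$. Put

$$h(z)=h_0(\zeta)+H/3-\mathrm{dist}(z)\in[0,H].$$

If $\mathrm{dist}(z)=0$, play the optimal action of the two-state MDP. It leaves the selector unchanged, so (1) holds. Otherwise play an action that reduces $\mathrm{dist}$ by one. This gains one in $h$, and loses at most $\gamma+2H\Delta/3\le1$ relative to the two-state optimality equation. So (1) holds again.

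Hence $U$ is the optimal gain of $M_\theta$, and $(U,H)$ is attainable. In $M_0$, always playing `safe` is optimal, and (1) holds with $h=\zeta/(2\lambda)\le H$.

**Regret.** Let $\nu_\theta$ be the number of pulls of $\theta$ in $T$ steps. Given the history, the mean of $\zeta_{t+1}-\zeta_t$ is at most $p_t-\lambda\zeta_t$. Summing over $t$ and using $\zeta_1=0$,

$$\mathbb E_0\sum_{t\le T}\zeta_t\le\frac{pT}\lambda,\qquad\mathbb E_\theta\sum_{t\le T}\zeta_t\le\frac{pT+\Delta\,\mathbb E_\theta\nu_\theta}\lambda. \tag{9}$$

The optimal gain of $M_0$ is $p/(2\lambda)+\gamma$. By (9), the expected regret on $M_0$ is at least $\gamma\sum_\theta\mathbb E_0\nu_\theta$.

Suppose case 1 of the theorem fails. Since also $\sum_\theta\nu_\theta\le T$, some arm $\theta$ satisfies

$$\mathbb E_0\nu_\theta\le\min\{T/Q,\ \epsilon T/(\gamma Q)\}.$$

The domains $M_0$ and $M_\theta$ differ only when $\theta$ is pulled. By the chain rule, the Kullback–Leibler divergence between their laws of trajectories is

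$$\mathbb E_0\nu_\theta\cdot\mathrm{kl}(p,p+\Delta)\le\frac{\epsilon T}{\gamma Q}\cdot\frac{2\Delta^2}p=9216\,\frac{\gamma\epsilon T}{HQ}\le\frac1{50}.$$

Pinsker's inequality now gives $\mathbb E_\theta\nu_\theta\le T/16+T/10\le T/6$. By (9), the expected total reward in $M_\theta$ is at most

$$\frac{pT}{2\lambda}+\frac{\Delta T}{12\lambda}+\gamma T .$$

On the other hand, setting the registers and then always pulling $\theta$ has gain at least

$$\frac{p+\Delta}{2(\lambda+\Delta)}=\frac p{2\lambda}+\frac{\Delta(\lambda-p)}{2\lambda(\lambda+\Delta)}\ge\frac p{2\lambda}+\frac\Delta{6\lambda},$$

because $\lambda-p\ge3p/4$ and $\lambda+\Delta\le9p/4$. Since $\lambda\le2p$, the expected regret on $M_\theta$ is at least

$$\frac{\Delta T}{12\lambda}-\gamma T\ \ge\ \gamma T=10^{-6}\min\{T,\ HQ/\epsilon\}.$$

Together with $Q\ge4^{-13}N_J/18$, this is case 2 of the theorem. ∎
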